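# On the impact of depth and normalization in fitting arbitrary data at nearly minimal width

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study gradient descent on deep multilayer perceptrons with layer normalization. At infinite width, these networks are known to orthogonalize their inputs at initialization. That result does not cover training, and it cannot hold when the number of samples $n$ exceeds the width $d$. We prove that isometry reappears in the gradients and lasts throughout training. Take a smooth non-linear activation, Gaussian weights, and any $n\le d^{2-\varepsilon}$ inputs with separation $\delta$. At depth $O(\log(d/\delta))$, with the lower layers left at initialization, the Gram matrix of the gradients stays within $d^{-\varepsilon/4}$ of the identity at every step. The training error after $t$ steps is at most $d^{-\varepsilon t/4}$. Thus gradient descent fits worst-case data at width $n^{1/2+\varepsilon}$, and the exponent $1/2$ is optimal. The proof rests on a reduction from worst-case to random data, which the random layers perform themselves.

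## 1 Introduction

Normalization layers and non-linear activations shape the geometry of a deep network before training starts. Joudaki, Daneshmand and Bach (2023) proved that, in the mean-field limit, the two together drive the Gram matrix of a batch to the identity exponentially fast in depth. The interest of this isometry lies in optimization, and they observed that its strength correlates with training speed in shallow networks. They did not prove a training guarantee. In deeper networks the correlation disappeared, which they tentatively attributed to exploding gradients.

A related question is how small a trainable network can be. Fitting $n$ real labels requires $n$ parameters, so a network of logarithmic depth needs width about $\sqrt n$. Suitable weights exist at this width (Yun et al., 2019). For arbitrary data, however, the convergence theorems we know of need a layer with at least $n$ neurons, and those at width near $\sqrt n$ assume random inputs.

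At first sight, isometry cannot help here, since $n$ embeddings of dimension $d<n$ have a singular Gram matrix. Our aim is to show that it does help, for $n$ almost as large as $d^2$.

**Contributions.** We prove that the Gram matrix of the gradients of a deep layer-normalized multilayer perceptron (MLP) is nearly isometric at every step of gradient descent. This holds for every separated data set of size $n\le d^{2-\varepsilon}$. One step already fits every label up to a vanishing error, and a constant number of steps reaches any inverse-polynomial accuracy. The separation of the data enters only through a logarithm in the depth. The weights are independent Gaussians, and the output is neither rescaled nor shifted. The lower layers are frozen, and we show that isometry can fail if they share the step size of the others.

The main new tool is a reduction from worst-case to random data. After logarithmically many random layers, polynomials of bounded degree cannot distinguish the two in expectation. We then show that the decisive first steps of training are described by such polynomials.

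## 2 Related works

Mean-field theory describes how a random layer acts on correlations (Poole et al., 2016; Daniely et al., 2016). Joudaki et al. (2023) and Joudaki and Hofmann (2024) prove global convergence of this dynamics. Xiao et al. (2020) and Agarwal et al. (2021) show that depth also conditions the infinite-width tangent kernel of Jacot et al. (2018). The work of Agarwal et al. is the closest to ours. Under the same separation assumption, they obtain a number of steps that is logarithmic in the accuracy. Their width is polynomial in $n$ and $1/\delta$ when the top layer is trained, and is not quantified when all layers are trained.

For separated data, Allen-Zhu et al. (2019) and Zou and Gu (2019) need a width that is a high power of $n$. A layer of at least $n$ neurons is also required by Nguyen and Mondelli (2020), and by the feature eigenvalue bound of Tsipory et al. (2026). Kawaguchi and Huang (2019) use nearly $n$ parameters by placing such a layer after narrow ones. Their proof trains only the linear output layer, and its step count depends on an unquantified distance to a minimizer.

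Near-minimal size with sublinear width is known for random inputs. Daniely (2020) and Montanari and Zhong (2022) treat two layers. Bombari et al. (2022) treat deep networks and concentrated i.i.d. data, and their training result duplicates the last hidden layer and inflates the output variance. These works lose only logarithmic factors in the width. We lose $n^{\varepsilon}$, but need neither a data distribution nor a modified initialization.

Das et al. (2019) showed that the outputs of a deep random sign network are nearly $k$-wise independent, with an error of order about $k^2/\sqrt d$. Our reduction is in the same spirit. It concerns derivatives, and its error must be smaller than any prescribed power of $d$. We also use the decomposition of Hoeffding (1948) and standard Gaussian concentration (Vershynin, 2018).

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\Pi$ for the projection that centers a vector in $\mathbb R^d$. The $a$-th derivative of $\psi$ in directions $u_1,\dots,u_a$ is $\nabla^a\psi[u_1,\dots,u_a]$. Constants $c,C$ do not depend on $d$, $n$, $\delta$ or the data. The relation $X\lesssim Y$ means $X\le d^{o(1)}Y$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-D})$ for every $D$. Both notions are uniform over samples, layers and neurons.

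**Activations.** The activation $\sigma$ is smooth and not affine, and each of its derivatives of positive order is bounded. Examples are tanh, sigmoid, GELU, SiLU, softplus and sine. Layer normalization removes offset and scale, so we assume $\mathbb E\sigma(z)=0$ and $\mathbb E\sigma(z)^2=1$ for $z\sim N(0,1)$. With normalized Hermite coefficients $c_k$, put
$$\kappa(r)=\sum_{k\ge1}c_k^2r^k,\qquad \chi=\mathbb E\sigma'(z)^2=\sum_{k\ge1}kc_k^2 .$$
For standard Gaussians $z,z'$ with correlation $r$, we have $\mathbb E\sigma(z)\sigma(z')=\kappa(r)$. The isometry strength of Joudaki et al. is $\beta_\sigma=2-c_1^2$, and $\chi\ge\beta_\sigma>1$.

**MLP setup.** We add a linear output to their architecture. For a unit input $x$ of any dimension,
$$x^{-L}=x,\qquad h^k=W^kx^k,\qquad x^{k+1}=F(h^k),\qquad F(h)=\frac{\Pi\sigma(h)}{\|\Pi\sigma(h)\|},\qquad f=h^K .$$
The matrices $W^{-L},\dots,W^{K-1}$ have $d$ rows, and $W^K$ has one row. All entries are initially independent $N(0,1)$ variables, so the initial output is standard Gaussian. The $L$ layers of negative index form the *stem*, which is not trained. The remaining weights $\theta=(W^0,\dots,W^K)$ have $P=Kd^2+d$ entries and follow
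$$\theta_{t+1}=\theta_t-\eta\,\nabla_\theta\,\tfrac12\sum_{j=1}^n\big(f(x_j;\theta_t)-y_j\big)^2,\qquad \eta=(1+\chi+\dots+\chi^K)^{-1}.$$

**Gram matrices and isometry.** Unit inputs are *$\delta$-separated* if $|\langle x_i,x_j\rangle|\le1-\delta$ for $i\ne j$. The tangent Gram matrix is
$$\Theta_t=\eta\big[\langle\nabla_\theta f(x_i;\theta_t),\nabla_\theta f(x_j;\theta_t)\rangle\big]_{i,j\le n}.$$
Following Joudaki et al., the isometry of a Gram matrix $G$ is $\mathcal I(G)=\det(G)^{1/n}/(\frac1n\operatorname{tr}G)$, and $-\log\mathcal I(G)$ is its isometry gap.

## 4 Isometry bias during training

**Theorem 1.** *For every $\varepsilon\in(0,1/2]$ there is $C=C(\sigma,\varepsilon)$ with the following property. Suppose that*
$$d\ge C,\qquad n\le d^{2-\varepsilon},\qquad C\log d\le K\le\log^2d,\qquad C\log(d/\delta)\le L\le d .$$
*Fix any $\delta$-separated inputs $x_1,\dots,x_n$ and any labels $y_j\in[-1,1]$. With probability at least $1-1/d$ over the initialization,*
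$$\|\Theta_t-I_n\|\le d^{-\varepsilon/4}\quad\text{for all }t\ge0,\qquad \max_j|f(x_j;\theta_t)-y_j|\le d^{-\varepsilon t/4}\quad\text{for all }t\ge1 .$$
*For independent uniform inputs on the unit sphere of $\mathbb R^d$, the same holds with $L=0$.*

In particular, $-\log\mathcal I(\Theta_t)\le d^{-\varepsilon/2}$ at all times. When $n>d$, the embeddings of every layer have an infinite isometry gap, so this property belongs to the gradients alone. The inputs may be highly degenerate. For instance, they may lie on a short arc of a circle and carry alternating labels.

**Geometric interpretation.** The gradient with respect to a weight matrix is the tensor product of a forward and a backward vector. The layers below that matrix decorrelate the forward vectors, and the layers above it decorrelate the backward vectors. The products then spread over $d^2$ dimensions. Gradients grow by a factor $\sqrt\chi$ per layer, so the first trained layers dominate $\Theta_t$. These are the layers that have many others on both sides.

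## 5 Depth turns arbitrary data into random data

This section states the three results behind Theorem 1. Write $\theta=\theta_0+\sqrt\eta\,u$ with $u\in\mathbb R^P$. In these coordinates the step size is one. Unless stated otherwise, derivatives are taken in $u$ at $u=0$.

A *unit* $\psi$ is a coordinate of one of $h^0,\dots,h^K$, and it is *hidden* unless $\psi=f$. Fix an order $M$. The *jet* of an input consists of $f$ and all $\nabla^a\psi$ with $1\le a\le M$. Section A.2 defines a regularity condition that each input satisfies w.o.p. We set the jet of a non-regular input to zero. The *reference model* is the network with a stem of depth $L_0$ and independent uniform inputs on the unit sphere of $\mathbb R^d$.

### 5.1 The stem forgets the data

**Proposition 2.** *For all $q,D$ there is $C_1$ such that the following holds for $L_0=\lceil C_1\log d\rceil$ and $L_0+C\log(d/\delta)\le L\le d$. The jets of any $q$ distinct data points can be coupled with those of $q$ reference inputs so that, with probability at least $1-d^{-D}$, all entries differ by at most $d^{-D}$.*

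### 5.2 A fixed direction has little effect on a random input

**Proposition 3.** *Suppose that $0\le L_0\le\lceil C_1\log d\rceil$ and $C(\sigma,M,C_1)\log d\le K\le\log^2d$. In the reference model, the following holds w.o.p. over the weights. For each fixed $p$, each unit $\psi$, each $1\le a\le M$ and all $u_1,\dots,u_a\in\mathbb R^P$, the jet satisfies*
$$\big\|\nabla^a\psi[u_1,\dots,u_a]\big\|_{L^p(x)}\lesssim d^{-a}\prod_i\|u_i\| .\tag{1}$$

The directions may depend on all the weights. Each of them costs $1/d$, which is about the overlap of a fixed vector with a random direction in $\mathbb R^P$.

### 5.3 Training the Taylor polynomials

Let $\hat f_j$ be the Taylor polynomial of degree $M$ determined by the jet of $x_j$. Run gradient descent from $0$ with $\hat f_j$ in place of the network. Denote the iterates, residuals and tangent Gram matrices by $\hat u_t$, $\hat r_{t,j}$ and $\hat\Theta_t$. Put $\rho=d^{-\varepsilon/2}$.

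**Proposition 4.** *Assume the setting of Proposition 3 and $n\le d^{2-\varepsilon}$. For fixed $t,m,p$, the following bounds hold in $L^p$ over weights and inputs:*
$$\|\hat u_t\|\lesssim\rho d,\qquad|\hat r_{t,j}|\lesssim\rho^t,\qquad\big|[(\hat\Theta_t-I)^m]_{ij}\big|\lesssim\rho^m,\qquad\big|\nabla^a\psi_j[(\hat u_t+e)^{\otimes a}]\big|\lesssim\rho^{a/10}.$$
*Here $\psi_j$ is a hidden unit evaluated at $x_j$, $1\le a\le M$, and $e$ is deterministic with $\|e\|\le1$.*

Even powers of these quantities are polynomials of bounded degree in the jets. Proposition 2 therefore transfers the bounds to arbitrary data. The last bound controls the Taylor remainder, which lets us return to the true network.

## 6 Implications of our theory

### 6.1 Nearly minimal size

**Corollary 5.** *Fix $\varepsilon\in(0,1/2]$. Let $n$ be large and $\delta\ge e^{-\sqrt n}$. An MLP of width $\lceil n^{1/2+\varepsilon}\rceil$ and depth $O(\log(n/\delta))$ fits any $\delta$-separated data set with labels in $[-1,1]$, with probability $1-o(1)$. It trains $O(n^{1+2\varepsilon}\log n)$ parameters and reaches error $\alpha$ in $O(1+\log(1/\alpha)/\log n)$ steps.*

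This is Theorem 1 with $d=\lceil n^{1/2+\varepsilon}\rceil$. The exponent cannot be lowered. If $P<n$, the smooth map from trained weights to outputs has an image of measure zero in $\mathbb R^n$. Thus $d\ge n^{1/2-o(1)}$ is necessary when $K\le\log^2d$, whatever the algorithm.

### 6.2 The role of the stem

Suppose that $L=0$ and the inputs lie in a plane. The contribution of $W^0$ to $\Theta_0$ then has rank at most $2d$. By (6) below, its trace is w.o.p. at least $(1-1/\chi-o(1))n$. Hence $\|\Theta_0\|\ge cn/d$, while the diagonal entries are $1+o(1)$. For $n\gg d$, the isometry bound of Theorem 1 thus fails on worst-case data if all layers share one step size.

## 7 Discussion

**Exploding gradients.** In our setting, gradient explosion does not obstruct fitting. It calls for a step size of order $\chi^{-K}$, and the sensitivity that causes it is what drives Proposition 3. This suggests repeating the depth experiments of Joudaki et al. with a step size that depends on depth.

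**Scope.** Theorem 1 concerns optimization and makes no claim about test error. Its constants are not optimized and grow quickly as $\varepsilon\to0$. The proof needs many derivatives, so it does not cover ReLU.

**Open questions.** We do not know whether $n^\varepsilon$ can be replaced by a power of $\log n$. We also do not know whether a common step size for all layers still fits worst-case data at this width, at a slower rate.

## Appendix outline

- Section A.1 collects basic tools.
- Section A.2 bounds the derivatives of the network at one input.
- Sections A.3, A.4 and A.5 prove Propositions 2, 3 and 4.
- Section A.6 proves Theorem 1.

## A Proofs

### A.1 Basic tools

Throughout, $K\le\log^2d$, and $K/\log d$ exceeds a constant that is chosen last. Put
$$\omega_k=\chi^{(k-K)/2},\qquad\xi=d^{-1/2}\log d .$$
Then $\sqrt\eta\le\omega_0\le d^{-3}$.

We smooth the normalization near its singularity. From now on $F(h)=\nu(\Pi\sigma(h)/\sqrt d)$, where $\nu(v)=v/\varphi(\|v\|)$. Here $\varphi$ is smooth, positive and constant near $0$, with $\varphi(r)\ge r$ everywhere and equality for $r\ge1/2$. Section A.6 shows that training never sees this change. We have $\|F\|\le1$ and
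$$\|\nabla^bF[v_1,\dots,v_b]\|\le Cd^{-1/2}\|v_1\|\prod_{i\ge2}\|v_i\|_\infty\qquad(b\ge1),\tag{2}$$
$$\|\nabla^bF[v_1,\dots,v_b]\|\le Cd^{-1/2}\prod_i\|v_i\|_4\qquad(b\ge2).\tag{3}$$
Indeed, the derivatives of $\nu$ are bounded uniformly in $d$. The chain rule gives a sum over partitions of $\{1,\dots,b\}$, in which a block $B$ contributes at most $Cd^{-1/2}\|\prod_{i\in B}v_i\|$, with entrywise products. This gives (2). For (3), a singleton contributes at most $Cd^{-1/4}\|v_i\|_4$, and a larger block at most $Cd^{-1/2}\prod_{i\in B}\|v_i\|_4$.

**Lemma A.1.** *Let $Y$ have rows $\phi(w_1),\dots,\phi(w_d)$, where the $w_i$ are independent standard Gaussian vectors and $\phi$ is Lipschitz with at most $s$ components. Put $\vartheta=2\sqrt{s/d}\,\log d$. With probability at least $1-e^{-s\log^2d}$,*
$$d^{-1/2}\|\Pi Y\|\le(1+2/d)\big(\|\operatorname{Cov}\phi\|^{1/2}+\vartheta\operatorname{Lip}\phi\big).$$
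*Moreover, $\|\operatorname{Cov}\phi\|^{1/2}\le\operatorname{Lip}\phi$.*

*Proof.* We have $\Pi Y=\Pi(Y-\mathbb EY)$. For a unit vector $\alpha$, the variable $\|(Y-\mathbb EY)\alpha\|$ is $\operatorname{Lip}\phi$-Lipschitz in the Gaussians. Its mean is at most $\sqrt d\,\|\operatorname{Cov}\phi\|^{1/2}$. It exceeds its mean by $\sqrt d\,\vartheta\operatorname{Lip}\phi$ with probability at most $e^{-2s\log^2d}$. Take a union bound over a $1/d$-net of size $(3d)^s$. The last claim is the Gaussian Poincaré inequality. ∎

### A.2 Derivatives at one input

Write $u=(U^0,\dots,U^K)$, $g=\nabla f$ and $J^{k,l}=\partial x^l/\partial x^k$. Let $h_a^k$ and $x_a^k$ be the $a$-th Taylor coefficients of $t\mapsto h^k(tu)$ and $t\mapsto x^k(tu)$. For $a\ge1$ we have $x^0_a=0$ and
$$h_a^k=W^kx_a^k+\sqrt\eta\,U^kx_{a-1}^k,\qquad x_a^{k+1}=\nabla F(h^k)h_a^k+R_a^k,\tag{4}$$
where
$$R_a^k=\sum_{b\ge2}\frac1{b!}\sum_{\substack{a_1+\dots+a_b=a\\ a_i\ge1}}\nabla^bF(h^k)[h_{a_1}^k,\dots,h_{a_b}^k].$$
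Solving the linear part gives
$$x_a^l=\sum_{0\le k<l}J^{k+1,l}\big(\sqrt\eta\,\nabla F(h^k)U^kx_{a-1}^k+R_a^k\big).\tag{5}$$

**Definition.** Let $Q=\log^{10}d$. An input is *regular* if $\|x^0\|=1$ and:

- **(R1)** $\|W^k\|\le3\sqrt d$ for $1\le k\le K$, and $\big|\|\Pi\sigma(h^k)\|-\sqrt d\big|\le Q$ for $0\le k<K$;
- **(R2)** $\|J^{k,l}\|\le Q\omega_l/\omega_k$ for $1\le k\le l\le K$;
- **(R3)** $|f|\le Q$, $\big|\|g\|^2-1\big|\le Q/\sqrt d$, and $\|\nabla h^k[g]\|_\infty\le Q\omega_k/\sqrt d$ for $0\le k<K$.

For a unit vector $x^0$, these conditions depend only on $(h^0,W^1,\dots,W^K)$.

**Lemma A.2.** *Every fixed unit input is regular w.o.p.*

*Proof.* Standard concentration gives (R1) and shows that all features are unit vectors. Then $\nabla F(h^k)$ is $\operatorname{diag}(\sigma'(h^k))/\|\Pi\sigma(h^k)\|$, followed by the projection orthogonal to the constant vector and to $x^{k+1}$. Hence, w.o.p., $\|\nabla F(h^k)\|_F^2=\chi+O(\xi)$.

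Condition on all features and hidden pre-activations. The restrictions of the matrices $W^k$ to $(x^k)^\perp$ remain independent standard Gaussians. For a fixed $v\perp x^k$, the ratio $\|J^{k,l}v\|/\|v\|$ is therefore a product of factors $\|\nabla F(h^m)z_m\|$ with independent standard Gaussian $z_m$. By (2), each factor is within $\alpha+O(\xi)$ of $\sqrt\chi$, except with probability $2e^{-cd\alpha^2}$.

First take $\alpha=1/K$. A net argument bounds $J^{k,l}$ by $C\omega_l/\omega_k$ on any fixed subspace of $(x^k)^\perp$ of dimension $c'd/K^2$. Splitting into $O(K^2)$ orthogonal subspaces gives the bound $CK\omega_l/\omega_k$ on $(x^k)^\perp$. It extends to $\mathbb R^d$, because $J^{k,k+1}$ is bounded and maps into $(x^{k+1})^\perp$. This proves (R2).

Next take $\alpha=\xi$ and apply the estimate to the columns of $\nabla F(h^k)$. The matrix $B_k=J^{k+1,K}\nabla F(h^k)$ satisfies $\|B_k\|_F=(1+O(K\xi))/\omega_k$ and $\|B_k\|\le CK/(\omega_k\sqrt d)$. It is independent of $W^K$, so w.o.p.
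$$\|\nabla_{U^k}f\|^2=\eta\|W^KB_k\|^2=\eta\chi^{K-k}(1+O(K\xi)).\tag{6}$$
The block $U^K$ contributes $\eta$. Summing gives the bound on $\|g\|$.

Finally, (5) gives $\|\nabla h^k\|\le CK^2\omega_k$ and $\|\nabla x^K\|\le CK^2/\sqrt d$. For a hidden unit $\psi$ in layer $k$,
$$\nabla\psi[g]=\nabla f[\nabla\psi]=W^K\,\nabla x^K[\nabla\psi].$$
Given the earlier layers, this is Gaussian with standard deviation at most $CK^4\omega_k/\sqrt d$. Since $f$ is standard Gaussian, (R3) follows. ∎

**Lemma A.3.** *There is an integer $A=A(\sigma)$ such that every regular input satisfies the following, for fixed $a\ge1$ and $M\ge A$.*

*(a) $\|h_a^k\|+\sqrt d\,\|x_a^k\|\lesssim(\omega_k\|u\|)^a$.*

*(b) $\|\nabla^a\psi[g^{\otimes b},\cdot\,]\|\lesssim d^{-b/4}$ for $0\le b\le a$, unless $a=b=1$ and $\psi=f$.*

*(c) On the ball $\|u\|\le d$, the value of $f$ and the first two derivatives of every $h^k$ are bounded by $d^A$.*

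*(d) Suppose that $\|u\|\le d$, $1/d\le\varrho\le1$, and $\|h_a^k\|_\infty\le\varrho^a$ for all $k<K$ and $1\le a\le M$. Then, for all $l$,*
$$\Big\|h^l(u)-\sum_{a=0}^Mh_a^l\Big\|\lesssim d^{2A+1}\varrho^{M-A}.$$

*Proof.* (a) The case $a=1$ follows from (5) and (R2). Suppose that $\alpha\ge d^{-1/4}\|u\|$ and $\|h_1^k\|_4\lesssim\alpha\omega_k$ for $k<K$. We claim that
$$\|h_a^k\|+\sqrt d\,\|x_a^k\|\lesssim(\alpha\omega_k)^a\qquad(a\ge2).\tag{7}$$
By induction on $a$ and (3), both $\sqrt d\,\|R_a^k\|$ and $\sqrt\eta\,\|u\|\|x_{a-1}^k\|$ are $\lesssim(\alpha\omega_k)^a$. Now (5), (R2) and (4) give (7). Take $\alpha=\|u\|$ to obtain (a).

(b) For $a=1$, use (a) and (R3). For $a\ge2$, let $u=tg+d^{-1/4}e$ with $|t|,\|e\|\le1$. By (R3), we may take $\alpha=3d^{-1/4}$ in (7), so $|\nabla^a\psi[u^{\otimes a}]|\lesssim d^{-a/4}$. Extract the coefficient of $t^b$ and polarize in $e$.

(c) On the ball, $W^1,\dots,W^K$ have norm at most $4\sqrt d$, which bounds $f$. Let $k_*$ be the last layer with $\omega_{k_*}\le d^{-3}$. Move along the segment from $0$ to $u$. As long as (R2) holds with $2Q$ for $l\le k_*$, the proof of (a) applies to these layers at the current point. So each such $h^k$ has moved by $\lesssim d^{-2}$, and each one-layer Jacobian by at most $1/d$. Expanding the products of Jacobians around their initial values gives (R2) with the constant $Q(1+Q/d)^K<2Q$. By continuity, this persists on the whole segment.

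The first two derivatives of $h^k$ are thus at most $1$ for $k\le k_*$. By (2), each further layer changes bounds $b_1,b_2\ge1$ on these derivatives to at most $Cb_1$ and $C(b_2+b_1^2)$. There are at most $1+6\log d/\log\chi$ such layers, and $C$ depends only on $\sigma$.

(d) Put $\varrho_k=\min(\varrho,d^2\omega_k)$ and $\hat h^k(t)=\sum_{a\le M}h_a^kt^a$. By (a), $\|h_a^k\|_\infty\le\varrho_k^a$ for $k<K$. Also $\sqrt\eta\,\|u\|\le\varrho_k$. The function
$$t\mapsto(W^{k+1}+t\sqrt\eta\,U^{k+1})F(\hat h^k(t))$$
has Taylor polynomial $\hat h^{k+1}$. By (2), its derivative of order $M+1$ on $[0,1]$ is at most $C_M\sqrt d\,\varrho_k^{M+1}$. This bounds the error created at that layer, and $\hat h^0$ is exact.

Each later layer is $C(\sigma)$-Lipschitz. After enlarging $A$, the error is therefore amplified by at most $\omega_k^{-A}$. Since $\omega_k^{-A}\varrho_k^{M+1}\le d^{2A}\varrho^{M-A}$, summing over $k$ proves (d). ∎

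### A.3 Decorrelation and proof of Proposition 2

Part (a) of the next lemma is a finite-width form of the known contraction of correlations (Das et al., 2019; Agarwal et al., 2021; Joudaki et al., 2023).

**Lemma A.4.** *Fix $D$ and $\gamma\in(0,1/2)$, and let $s=\lceil d^{1-\gamma}\rceil$. Consider at most $d^D$ inputs that are $\delta$-separated. There is $C=C(\sigma)$ such that w.o.p., at every depth between $C\log(d/\delta)$ and $2d$:*

*(a) the features are unit vectors whose pairwise inner products are at most $C\xi$ in absolute value;*

*(b) every matrix formed from at most $s$ of the features has norm at most $2$.*

*For independent uniform inputs, both claims hold from depth zero.*

*Proof.* (a) Let unit vectors $x,x'$ have inner product $r$. Put $v=\Pi\sigma(Wx)/\sqrt d$ and $v'=\Pi\sigma(Wx')/\sqrt d$. The entries of $\sigma(Wx)-\sigma(Wx')$ are centered, with sub-Gaussian norm $O(\sqrt{1-r})$. Those of $\sigma(Wx)^2-\sigma(Wx')^2$ are centered, with sub-exponential norm of the same order. By Bernstein's inequality, w.o.p. both $\|v\|$ and $\|v'\|$ are $1+O(\xi)$, and
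$$\|v\|-\|v'\|=O(\xi)\sqrt{1-r},\qquad\|v-v'\|^2=2(1-\kappa(r))+O(\xi)(1-r).$$
The new inner product $r'$ satisfies
$$2(1-r')=\frac{\|v-v'\|^2-(\|v\|-\|v'\|)^2}{\|v\|\|v'\|}.$$
Since $1-\kappa(r)\le\chi(1-r)$, we obtain $|r'-\kappa(r)|\le C\xi(1-r)$.

For $r\ge0$ we have $0\le\kappa(r)\le r-(\beta_\sigma-1)r(1-r)$. If $\sigma$ is odd or even, replacing $x'$ by $-x'$ reduces negative $r$ to this case. Otherwise $|\kappa(r)/r|$ is bounded away from $1$ on $[-1,0)$. In all cases,
$$|r'|\le|r|-(1-|r|)(c|r|-C\xi).$$
So $1-|r|$ grows geometrically until $|r|\le1/2$. After that, $|r'|\le(1-c/2)|r|+C\xi$. A union bound proves (a).

(b) Let $X$ consist of at most $s$ features satisfying (a). The covariance of $\sigma(X^\top w)$ is $\kappa$ applied entrywise to $X^\top X$. It differs from $c_1^2X^\top X+(1-c_1^2)I$ by $O(s\xi^2)=o(1)$ in norm. By Lemma A.1, the next feature matrix satisfies
$$\|X'\|^2\le(c_1^2+o(1))\|X\|^2+1-c_1^2 .$$
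The failure probability allows a union bound over all $e^{O(s\log d)}$ subsets and all layers. Starting from $\|X\|^2\le s$, the norm falls below $2$ in $C\log d$ layers and stays there.

Uniform inputs satisfy (a) and (b) at depth zero by standard Gaussian bounds. The two recursions preserve these properties. ∎

**Proof of Proposition 2.** Consider the last $L_0$ layers of both stems. By Lemma A.4, the two $q\times q$ Gram matrices $G,\bar G$ w.o.p. have unit diagonal and stay within $O(\xi)$ of $I$. At each layer, draw the pre-activations as $ZG^{1/2}$ and $Z\bar G^{1/2}$, with the same standard Gaussian $Z\in\mathbb R^{d\times q}$. Let $\Delta=\max_{ij}|G_{ij}-\bar G_{ij}|$.

Let $m_i$ and $m_{ij}$ be the averages over neurons of $\sigma(h_i)$ and $\sigma(h_i)\sigma(h_j)$. The next Gram matrix has entries
$$\frac{m_{ij}-m_im_j}{\sqrt{(m_{ii}-m_i^2)(m_{jj}-m_j^2)}}.$$
The matrix square root is Lipschitz near $I$. So each difference $m-\bar m$ is an average of independent variables with sub-exponential norm $O(\Delta)$. It is w.o.p. within $O(\xi\Delta)$ of its mean. That mean is zero for $m_i$ and $m_{ii}$, and equals $\kappa(G_{ij})-\kappa(\bar G_{ij})$ for $m_{ij}$. Since $\kappa'(0)=c_1^2$, we obtain
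$$\Delta'\le(c_1^2+o(1))\Delta .$$
For large $C_1$, both $\Delta$ and the distance between the two sets of features $x^0$ are therefore below any prescribed power of $1/d$.

By Pinsker's inequality, the two conditional laws of the pre-activations $h^0$ have total variation distance $O(\sqrt d\,\Delta)$. Couple them maximally, and use the same $W^1,\dots,W^K$. When the coupling succeeds, the same inputs are regular in both models.

The block $U^0$ enters only through $U^0x^0$. Each jet entry is thus a monomial of degree at most $M$ in $x^0$, times a function of $(h^0,W^1,\dots,W^K)$. That function is $\lesssim1$, because Lemma A.3(a) applies to every unit vector $x^0$. The claim follows. ∎

### A.4 Proof of Proposition 3

We split a random input into a coarse and a fine part. The coarse part determines how $u$ perturbs an early layer. The fine part becomes visible only later, and it randomizes the response to that perturbation.

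Put $\iota=d^{-M}$, and let $k_1$ be the least integer with $\chi^{-k_1/2}\le\iota$. We take $K\ge2k_1$, so that $\omega_{k_1}\le\iota$. For an input $x$, let $\Lambda_x=\nabla x^{k_1}/\omega_{k_1}$.

Write a uniform input as
$$x=\sqrt{1-\tau^2}\,z+\tau\zeta,$$
where $z$ is uniform and $\zeta$ is a uniform unit vector orthogonal to $z$. W.o.p. all weight matrices have norm at most $3\sqrt d$, and then (2) gives $\|\Lambda_x-\Lambda_z\|\le dC^{L_0+k_1}\tau$. Choose $\tau=d^{-C_2}$, with $C_2=C_2(\sigma,M,C_1)$, so that
$$\|\Lambda_x-\Lambda_z\|\le\iota/\sqrt d.\tag{8}$$

For $v\in\mathbb R^d$, replace $x^{k_1}$ by $x^{k_1}+t\omega_{k_1}v$ and keep the weights fixed. Denote the resulting Taylor coefficients by $\tilde h_a^k(v)$ and $\tilde x_a^k(v)$, for $k\ge k_1$. They are homogeneous polynomials of degree $a$ in $v$, and they satisfy (4) without the terms $U^k$. The induction of Lemma A.3(a) gives, for regular inputs,
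$$\|\tilde h_a^k(v)\|+\sqrt d\,\|\tilde x_a^k(v)\|\lesssim(\sqrt d\,\omega_k\|v\|)^a.\tag{9}$$
The next lemma removes the factor $\sqrt d$ for most inputs.

**Lemma A.5.** *Let $K/\log d$ be large in terms of $\sigma,M,C_2$. Fix $D$ and $\gamma\in(0,1/2)$, and let $s=\lceil d^{1-\gamma}\rceil$. Consider at most $d^D$ inputs that are $\tau^2/2$-separated. W.o.p., for every $v$ with $\|v\|\le1$ and at most $Ms$ non-zero coordinates, fewer than $s$ inputs violate*
$$\|\tilde h_a^k(v)\|_\infty\le d^\gamma\qquad(k_1\le k\le K,\ 1\le a\le M).\tag{10}$$

**Proof of Proposition 3.** We use a sampling principle. Consider a family of sets of inputs, determined by the weights. Suppose that w.o.p. every set in the family contains fewer than $d$ out of $d^D$ independent inputs. Then w.o.p. every set in the family has measure at most $d^{2-D}$. Indeed, a set of larger measure contains at least $d$ of the inputs with conditional probability at least $1/2$.

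*The early layers.* By Lemma A.4(b), for each unit vector $e$, fewer than $s$ inputs have $|\langle e,x^k\rangle|>2/\sqrt s$. Apply the sampling principle with $D$ large and $\gamma$ small. It gives $\|\langle e,x^k\rangle\|_{L^p(x)}\lesssim d^{-1/2}$, uniformly in $e$.

Fix a unit vector $u$. Summing over rows shows that $\|U^kx^k\|$ has $L^p$ norm $\lesssim d^{-1/2}$. By (5),
$$\big\|\mathbf 1_{\rm regular}\,\|\Lambda_xu\|\big\|_{L^p(x)}\lesssim1/d.\tag{11}$$

*Comparison.* For a regular input and $k<k_1$, Lemma A.3(a) gives $\|h_a^k\|\lesssim\iota$, which suffices. For $k\ge k_1$, we claim that
$$\|h_a^k-\tilde h_a^k(\Lambda_xu)\|\lesssim\iota\omega_k .$$
Subtract the two recursions and use induction on $a$. There are three differences:

- The initial values $x_a^{k_1}$ and $\tilde x_a^{k_1}$ agree for $a=1$. For $a\ge2$ they differ by $\lesssim\omega_{k_1}^a/\sqrt d\le\iota\omega_{k_1}/\sqrt d$.
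- The omitted term $\sqrt\eta\,U^kx_{a-1}^k$ is $\lesssim\omega_0\le\iota\omega_k$.
- The terms $R_a^k$ differ by $\lesssim\iota\omega_k/\sqrt d$, by (2) and the induction hypothesis.

Solving the linear part with (R2) proves the claim. Since $\|\Lambda_x\|\lesssim d^{-1/2}$, the bounds (8) and (9) now give
$$\|h_a^k-\tilde h_a^k(\Lambda_zu)\|\lesssim\iota.\tag{12}$$

*The late layers.* Fix $z$. Independent draws of $\zeta$ w.o.p. give $\tau^2/2$-separated inputs. By Lemma A.5 and the sampling principle, w.o.p. each sparse $v$ violates (10) only on a set of $\zeta$ of measure at most $d^{2-D}$.

A general $v$ is a sum of at most $2d^\gamma$ coordinate blocks of size at most $s$. Expansion and polarization express $\tilde h_a^k(v)$ through $O(d^{M\gamma})$ values at $Ms$-sparse vectors of norm at most $M\|v\|$. Thus, for every $v$,
$$\mathbb P_\zeta\big(\|\tilde h_a^k(v)\|_\infty>Cd^{(M+1)\gamma}\|v\|^a\big)\le d^{M+2-D}.$$
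By Fubini's theorem and Markov's inequality, w.o.p. over the weights this holds for all $z$ outside a set of measure $d^{-D}$.

Take $v=\Lambda_zu$, which does not depend on $\zeta$. By (8) and (12), regular inputs outside a set of measure $2d^{M+2-D}$ satisfy
$$\|h_a^k\|_\infty\lesssim d^{(M+1)\gamma}(\|\Lambda_xu\|+\iota)^a+\iota .$$
On the exceptional set, use Lemma A.3(a). Since $D$ and $\gamma$ are arbitrary, (11) proves (1) when all $u_i$ equal $u$. The event on the weights does not depend on $u$, so polarization finishes the proof. ∎

**Proof of Lemma A.5.** Let $k_2=\lceil K/2\rceil$. We take $K$ so large that $\omega_{k_2}\le d^{-2}$ and Lemma A.4(b) applies at all layers $k\ge k_2$. Work on the event that its conclusion holds and all inputs are regular.

Choose thresholds $\lambda_a=\lambda_{a-1}^E$ for $1\le a\le M$, with $\lambda_M=d^{\gamma/4}$. The constant $E=E(M)$ is fixed below. Then $\lambda_0$ is a positive power of $d$, and $\vartheta\lambda_M\le1$ in Lemma A.1.

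Take a $d^{-M}$-net of the sparse vectors $v$. Fix $v$ in the net and a set of $s$ inputs. There are $e^{O(s\log d)}$ such choices. Call an input *alive at layer $k$* if
$$\|\tilde h_a^l\|_\infty\le\lambda_a\qquad\text{for all }k_1\le l<k\text{ and }1\le a\le M.$$
We show that one of the $s$ inputs survives all layers, outside an event of probability $O(Ke^{-s\log^2d})$. A union bound then proves the lemma, because (9) lets us pass from the net to all sparse $v$.

Let $X_a^k$ have the columns $\tilde x_a^k$ of the inputs alive at layer $k$. In particular, $X_0^k$ holds their features. These matrices are independent of $W^k$. By (9), all inputs are alive at $k_2$, and $\|X_a^{k_2}\|\le1$ for $a\ge1$.

*Columns.* For an input alive at layer $k$ and for $l<k$, (2) gives
$$\|R_a^l\|\le C\lambda_{a-1}^{a-1}\max_{1\le b<a}\|\tilde x_b^l\|.$$
By (R2) and induction on $a$,
$$\|\tilde x_a^k\|\lesssim\lambda_{a-1}^{a^2}\,\omega_k.\tag{13}$$

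*Operator norms.* Write $\mathsf p_a$ for any quantity bounded by $\lambda_{a-1}^{C(M)}$, with an exponent independent of $E$. Suppose that $\|X_b^k\|\le\lambda_b/\lambda_0$ for all $1\le b\le M$. We show that
$$\|X_a^{k+1}\|\le\|X_a^k\|+\mathsf p_a.\tag{14}$$
For large $E$ we have $1+K\mathsf p_a\le\lambda_a/\lambda_0$. The assumption then holds at all layers by induction on $k$.

Drop the index $k$, and write $x_{a,j}$ for the columns of $X_a$. Let $Y_a$ collect the $a$-th Taylor coefficients of $\sigma(h^k)$. Its entry for a row $w$ of $W^k$ and an input $j$ is
$$\sigma'(w\cdot x_{0,j})\,(w\cdot x_{a,j})+\sum_{b\ge2}\frac{\sigma^{(b)}(w\cdot x_{0,j})}{b!}\sum_{a_1+\dots+a_b=a}\ \prod_i(w\cdot x_{a_i,j}).$$
Clip each factor $w\cdot x_{b,j}$ with $b\ge1$ to $[-\lambda_b,\lambda_b]$. This does not change the columns that stay alive. Call the two resulting vector-valued summands $\phi_1(w)$ and $\phi_2(w)$. Since $\|X_0\|\le2$,
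$$\operatorname{Lip}\phi_1\le C(\|X_a\|+\lambda_a),\qquad\operatorname{Lip}\phi_2\le\mathsf p_a .$$

Clipping changes $\phi_1$ by $o(1)$ in $L^2$, because $\|x_{a,j}\|\le\lambda_a/\lambda_0$. To bound its covariance, take a unit vector $\alpha$ and put
$$\Phi(w)=\sum_j\alpha_j\sigma'(w\cdot x_{0,j})(w\cdot x_{a,j}).$$
Two applications of the Poincaré inequality give
$$\operatorname{Var}\Phi\le\|\mathbb E\nabla\Phi\|^2+\mathbb E\|\nabla^2\Phi\|_F^2 .$$
Let $\mu=\max_j\|x_{a,j}\|$, so that $\mu\le\mathsf p_a$ by (13). Since $\mathbb E\sigma'(z)=c_1$, we have $\|\mathbb E\nabla\Phi\|\le|c_1|\|X_a\|+C\mu$. Up to transposition, each of the three terms of $\nabla^2\Phi$ has the form $\sum_j\alpha_jx_{0,j}v_j^\top$ with $\mathbb E\|v_j\|^2\le C\mu^2$. Its squared Frobenius norm is at most $\|X_0\|^2\sum_j\alpha_j^2\|v_j\|^2$. Hence
$$\|\operatorname{Cov}\phi_1\|^{1/2}\le|c_1|\|X_a\|+\mathsf p_a .$$
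Apply Lemma A.1 to $\phi_1$ and $\phi_2$, conditionally on the earlier layers. On the surviving columns,
$$d^{-1/2}\|\Pi Y_a\|\le(|c_1|+o(1))\|X_a\|+\mathsf p_a.\tag{15}$$

Normalization multiplies each column by a scalar function of $t$, whose value at zero is $1+o(1)$. For $b<a$, we have $d^{-1/2}\|\Pi Y_b\|\le\mathsf p_a$, by (15) for $b\ge1$ and by Lemma A.4(b) for $b=0$. By (13), the columns of $\Pi Y_a/\sqrt d$ also have norm at most $\mathsf p_a$. So the Taylor coefficients of the scalar functions, up to order $a$, are at most $\mathsf p_a$. Leibniz's rule gives
$$\|X_a^{k+1}\|\le(1+o(1))\,d^{-1/2}\|\Pi Y_a\|+\mathsf p_a .$$
Since $|c_1|<1$, this proves (14).

*Survival.* Consider the function
$$W^k\mapsto\big\|\,(|W^kX_a^k|-\lambda_a/2)_+\big\|_F,$$
with entrywise operations. It is $\lambda_a/\lambda_0$-Lipschitz and has mean at most $1$. Except with probability $e^{-2s\log^2d}$, it is at most $1+2(\lambda_a/\lambda_0)\sqrt s\log d$. Every input that exceeds $\lambda_a$ contributes at least $\lambda_a^2/4$ to its square. So at most $Cs\log^2d/\lambda_0^2$ inputs do so. Summing over all $k\le K$ and $a\le M$ gives fewer than $s$ inputs. ∎

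### A.5 Proof of Proposition 4

Fix weights for which (1) holds and the non-regular inputs have measure smaller than any power of $1/d$. Such weights occur w.o.p. The other weights contribute negligibly, since all quantities involved are bounded by fixed powers of $d$. In this section, tensors carry the Euclidean norm. Put $N=(\rho d)^2\ge n$, and note that $\rho\ge d^{-1/4}$.

**A calculus of weak dependence.** Let $\mathbb E_j$ integrate over $x_j$. The Hoeffding components of $Z$ are
$$Z_S=\prod_{j\in S}(1-\mathbb E_j)\prod_{j\notin S}\mathbb E_j\,Z,\qquad S\subset[n].$$
For a set $B$ of bounded size, write $Z\in\mathcal O_B(\alpha)$ if only sets $S$ of bounded size contribute and, for each fixed $p$,
$$\|Z_S\|_{L^p}\lesssim\alpha N^{-|S\setminus B|/2}.$$
We abbreviate $\mathcal O_\emptyset$ and $\mathcal O_{\{j\}}$ to $\mathcal O$ and $\mathcal O_j$. The classes grow with $B$, and they obey five rules.

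1. *Products.* Tensor products and contractions map $\mathcal O_B(\alpha)\times\mathcal O_B(\alpha')$ to $\mathcal O_B(\alpha\alpha')$. Also, $Z\in\mathcal O_B(\alpha)$ implies $\|Z\|_{L^p}\lesssim\alpha$.
2. *Splitting.* If $Z\in\mathcal O(\alpha)$, then $\mathbb E_jZ\in\mathcal O(\alpha)$ and $Z-\mathbb E_jZ\in\mathcal O_j(\alpha/\sqrt N)$.
3. *Sums.* If $Z^j\in\mathcal O_{B\cup\{j\}}(\alpha)$ and $\mathbb E_jZ^j\in\mathcal O_B(\alpha')$ for $j\notin B$, then $\sum_{j\notin B}Z^j\in\mathcal O_B(\sqrt N\alpha+N\alpha')$.
4. *Independent directions.* If $j\in B$ and the vectors $v_i\in\mathcal O_B(\alpha_i)$ do not depend on $x_j$, then $\nabla^a\psi_j[v_1,\dots,v_b,\cdot\,]\in\mathcal O_B(\prod_i(\alpha_i/d))$.
5. *Means.* If $v_i\in\mathcal O(\alpha_i)$ do not depend on $x_j$, and $Y\in\mathcal O_j(\alpha)$ is a tensor of order $a-b-1$, then $\mathbb E_j\nabla^af_j[v_1,\dots,v_b,Y,\cdot\,]\in\mathcal O\big((\alpha/d)\prod_i(\alpha_i/d)\big)$.

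Rule 2 is immediate. For Rule 3, the $S$-component of the sum is
$$\sum_{j\in S\setminus B}Z_S^j+\sum_{j\notin S\cup B}(\mathbb E_jZ^j)_S .$$

For the other rules, expand the arguments into components indexed by $S_1,\dots,S_m$, taking $B=\{j\}$ in Rule 5. A term contributes to the $S$-component only if two conditions hold. Every index of $S\setminus B$ must occur in some $S_i$. Every index outside $S\cup B$ must occur in none of the $S_i$ or in at least two. An index of the latter kind has at most $N$ values and carries a weight of at most $1/N$. Therefore
$$\sum_{\text{contributing terms}}\ \prod_iN^{-|S_i\setminus B|/2}\le CN^{-|S\setminus B|/2}.$$
It remains to bound a single term.

For Rule 1, use Hölder's inequality. The moment bound is the case $S=\emptyset$ for an even power of $\|Z\|$. For Rule 4, condition on all inputs except $x_j$, and apply (1) with coordinate vectors in the free slots. Each free slot costs $\sqrt P/d\lesssim1$. For Rule 5, condition in the same way and test against a unit vector $e$. By Cauchy–Schwarz and (1),
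$$\big|\mathbb E_j\nabla^af_j[v_1,\dots,v_b,Y,e]\big|\le\|Y\|_{L^2(x_j)}\big\|\nabla^af_j[v_1,\dots,v_b,e,\cdot\,]\big\|_{L^2(x_j)}\lesssim\frac{\|Y\|_{L^2(x_j)}}d\prod_i\frac{\|v_i\|}d .$$

**Admissible displacements.** Let $g_j=\nabla f_j$. Call $u\in\mathcal O(\rho d)$ *admissible* if, for each $j$,
$$u=\mu_jg_j+v_j+w_j,$$
where $\mu_j\in\mathcal O_j(1)$ is a scalar, $v_j\in\mathcal O(\rho d)$ does not depend on $x_j$, and $w_j\in\mathcal O_j(\rho)$. Admissible vectors are closed under bounded linear combinations. They include deterministic vectors of norm at most one and, by Rule 2, all of $\mathcal O(\rho^2d)$.

Let $u$ be admissible. By Rules 1 and 4, each slot of a derivative filled by $v_j+w_j$ gains a factor $\rho$. Terms in which all filled slots contain $g_j$ are controlled by Lemma A.3(b). Together with (R3), this gives
$$\nabla\hat f_j(u)-g_j\in\mathcal O_j(\rho),\qquad\|g_j\|^2-1\in\mathcal O_j(\rho).\tag{16}$$

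For a hidden unit, expand $\nabla^a\psi_j[u^{\otimes a}]$ in the same way. A term with $b$ copies of $g_j$ has $L^p$ norm $\lesssim\rho^{a-b}$. By Lemma A.3(b), this norm is also $\lesssim d^{\,a-b-b/4}$. Use the first bound when $a-b\ge a/10$. Otherwise the second is at most $d^{-a/8}$. Thus
$$\|\nabla^a\psi_j[u^{\otimes a}]\|_{L^p}\lesssim\rho^{a/10}.\tag{17}$$

**One step.** Let $u,u'$ be admissible and let $z_j\in\mathcal O_j(\alpha)$ be scalars. Put $Z=\sum_jz_j\nabla\hat f_j(u)$. We claim that
$$Z\in\mathcal O(\rho d\alpha),\qquad\langle\nabla\hat f_i(u'),Z\rangle-z_i\in\mathcal O_i(\rho\alpha).\tag{18}$$
When applying Rules 4 and 5 to sample $j$, split $u$ into $\mathbb E_ju\in\mathcal O(\rho d)$ and a remainder in $\mathcal O_j(1)$. Do the same for $u'$.

By Rule 5,
$$m_j:=\mathbb E_j[z_j\nabla\hat f_j(u)]\in\mathcal O(\alpha/d).$$
Rule 3 gives $Z\in\mathcal O(\sqrt N\alpha+N\alpha/d)$, which is the first claim.

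Next, $\langle\nabla\hat f_i(u')-g_i,Z\rangle\in\mathcal O_i(\rho\alpha)$. For the part $\mathbb E_iZ$, this is Rule 4. For the part $Z-\mathbb E_iZ\in\mathcal O_i(\alpha)$, it follows from (16).

It remains to treat $\langle g_i,Z\rangle$. Its term $j=i$ is $z_i+\mathcal O_i(\rho\alpha)$, by (16). For $j\ne i$, put $Y^j=z_j\langle g_i,\nabla\hat f_j(u)\rangle$. The vector $g_i$ does not depend on $x_j$, so Rule 4 for sample $j$ gives $Y^j\in\mathcal O_{\{i,j\}}(\alpha/d)$. Rules 2 and 4 for sample $i$ give
$$\mathbb E_jY^j=\langle g_i,m_j\rangle\in\mathcal O_i\Big(\frac\alpha{d^2}+\frac\alpha{d\sqrt N}\Big).$$
By Rule 3, $\sum_{j\ne i}Y^j\in\mathcal O_i(\rho\alpha)$. This proves (18).

**Iteration.** We show by induction that $\hat u_t$ is admissible and $\hat r_{t,j}\in\mathcal O_j(\rho^t)$. This holds at $t=0$ by (R3). The step is $Z_t=\sum_j\hat r_{t,j}\nabla\hat f_j(\hat u_t)$.

For $t\ge1$, (18) gives $Z_t\in\mathcal O(\rho^2d)$, so $Z_t$ is admissible. For $t=0$, write $Z_0=\hat r_{0,j}g_j+\sum_{l\ne j}\hat r_{0,l}g_l$. The last sum does not depend on $x_j$ and lies in $\mathcal O(\rho d)$ by (18). So $Z_0$ is admissible too. Now (18) yields
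$$\hat r_{t+1,i}=\hat r_{t,i}-\int_0^1\langle\nabla\hat f_i(\hat u_t-sZ_t),Z_t\rangle\,ds\in\mathcal O_i(\rho^{t+1}).$$
This proves the first two bounds of the proposition. For the third, apply (18) $m$ times with $u=u'=\hat u_t$, starting from a coordinate vector $(z_j)$. The fourth is (17). ∎

### A.6 Proof of Theorem 1

We choose the constants in the following order. Let $A=A(\sigma)$ be as in Lemma A.3. Choose $T$ with $\rho^{T/2}\le d^{-2A-5}$, an integer $m\ge24/\varepsilon$, and an even $p\ge900/\varepsilon$. The order $M$ is chosen below in terms of $A,T,\varepsilon$. These choices determine $L_0$, and finally the constant $C$ of the theorem.

**Transfer to the given data.** Consider the quantities of Proposition 4 for $t\le T$. Let $e$ range over the coordinate vectors of $\mathbb R^P$ multiplied by $0,1/M,\dots,1$. There are at most $d^6$ such quantities.

The $p$-th power of each is a polynomial in the jet entries. Its degree is at most $q$, and its coefficients have absolute sum at most $d^q$, for some $q=q(M,T,m,p)$. Each monomial involves at most $q$ inputs, and all jet entries are $\lesssim1$. Apply Proposition 2 to each monomial with a sufficiently high precision. It follows that the bounds on the $p$-th moments also hold for the given data. For uniform inputs and $L=0$, this step is unnecessary.

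By Markov's inequality, with probability at least $1-1/d$, none of the quantities exceeds its bound by more than a factor $d^{\varepsilon/100}$. We may also assume that all inputs are regular and that the smoothing of $F$ is inactive in the stem. We work on this event. For $t\le T$,
$$\|\hat u_t\|\le d/2,\qquad|\hat r_{t,j}|\le d^{\varepsilon/100}\rho^t,\qquad\|\hat\Theta_t-I\|\le(d^3\rho^m)^{1/m}\le\rho^{3/4}.\tag{19}$$
Interpolation in $s$ shows that the hypothesis of Lemma A.3(d) holds with $\varrho=\rho^{1/20}$ at every point $\hat u_t+se$. Here $s\in[0,1]$ and $e$ is any coordinate vector.

**The first $T$ steps.** By Lemma A.3(d), on these segments
$$|f_j-\hat f_j|\le\Delta:=d^{2A+2}\varrho^{M-A}.$$
Along each segment, the second derivative of $f_j$ is at most $d^A$. The restriction of $\hat f_j$ is a polynomial of degree at most $M$ bounded by $2d^A$, so its second derivative is at most $C_Md^A$. A difference quotient with step $\sqrt\Delta$ gives
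$$\|\nabla f_j(\hat u_t)-\nabla\hat f_j(\hat u_t)\|\le C_M\sqrt P\,d^A\sqrt\Delta .$$
For any prescribed $D$, we can thus choose $M$ so that values and gradients agree within $d^{-D}$.

By Lemma A.3(c), the true gradient descent map is $d^{2A+3}$-Lipschitz on the ball $\|u\|\le d$. It sends $\hat u_t$ to within $d^{A+3-D}$ of $\hat u_{t+1}$. By induction, the true iterates satisfy $\|u_t-\hat u_t\|\le d^{(2A+4)t-D}$. Choose $D$ large in terms of $A$ and $T$. Then the iterates, residuals and tangent Gram matrices of the two runs differ by at most $d^{-T}$ for $t\le T$. By (19), the theorem holds up to time $T$. Moreover, the true residual vector satisfies
$$\|r_T\|\le d^2\rho^T\le\rho^{T/2}\le d^{-2A-5}.$$

**All later steps.** Let $\mathcal J(u)$ be the $n\times P$ Jacobian of the outputs. It is $d^{A+1}$-Lipschitz. On the ball of radius $4\|r_T\|$ around $u_T$, it therefore differs from $\mathcal J(u_T)$ by at most $1/d$. For $u,u'$ in this ball,
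$$\|\mathcal J(u)\|\le2,\qquad\|\mathcal J(u)\mathcal J(u')^\top-I\|\le\rho^{1/2}.$$
A step from $u_t$ has length at most $2\|r_t\|$, and
$$r_{t+1}=\Big(I-\int_0^1\mathcal J\big(u_t+s(u_{t+1}-u_t)\big)\,\mathcal J(u_t)^\top ds\Big)r_t .$$
By induction, the iterates remain in the ball and $\|r_{t+1}\|\le\rho^{1/2}\|r_t\|$. Since $\rho^{1/2}=d^{-\varepsilon/4}$, both bounds of the theorem hold for all $t$.

**Removing the smoothing.** By Lemma A.3(c) and (d), every hidden pre-activation at every iterate is within $o(1)$ of its initial value. By (R1), $\|\Pi\sigma(h^k)\|=(1+o(1))\sqrt d$ throughout training. The smoothed network therefore agrees with the original one near every iterate, and the two have the same trajectory. ∎
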